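# Open Logical Relations and Full Abstraction for Differentiable Programs with Recursive Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a fully abstract model of a pure call-by-value language with higher-order functions, recursive types, all real constants, a sign test that is undefined at zero, and a derivative operator that may be nested. The objects of the model are ω-cpos with Kripke open logical relations, whose arities are countable coproducts of Euclidean spaces. Its definition does not mention programs. Its real functions are the smooth maps with open domain, and its derivative is that of calculus. This one model is fully abstract for every choice of smooth primitive operations that includes addition and multiplication. We also obtain a fully abstract model, now depending on the library, for any library of smooth and ω-continuous second-order primitives, such as integrals and flows of differential equations.

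## 1 Introduction

In a differentiable programming language, derivatives can be nested, passed to other functions and used in recursive definitions. A compiler for such a language rewrites code that will later be differentiated in contexts it cannot see. The rewrites that are safe in every context are the contextual equivalences. A denotational semantics is *fully abstract* if it validates exactly these.

Lucatelli Nunes and Vákár [11,12] proved dual numbers automatic differentiation correct for an ML-family language by light means. They use plain ω-cpos together with *open* logical relations, which are predicates on families of elements parametrised by $\mathbb R^n$. They also argue that logical relations should supply whatever further structure a proof needs. We show that, once the relations may vary over a category of parameter spaces, the method is complete: it accounts for every contextual equivalence.

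Write $t\lesssim_L s$ for contextual approximation in the language with library $L$ of primitives (Sections 3 and 4.4). Let $\partial$ be the derivative operator, and let $C^\infty$ be the set of all smooth maps $\mathbb R^n\rightharpoonup\mathbb R$ with open domain.

**Theorem A.** *Let $L$ be any library of smooth operations and smooth, ω-continuous operators, in the sense of Definition 3.1. The model $\mathcal M(L)$ of Definition 4.2 is fully abstract: at all types, including recursive ones,*
$$t\lesssim_L s\iff [\![t]\!]\le[\![s]\!].$$
*If $L$ is countable, every element of every type is an iterated supremum of chains of definable elements.*

**Theorem B.** *The single model $\mathcal S=\mathcal M(C^\infty\cup\{\partial\})$ is fully abstract for every library $L$ with $\{+,\times,\partial\}\subseteq L\subseteq C^\infty\cup\{\partial\}$. Likewise, $\mathcal M(C^\infty)$ is fully abstract for every $L$ with $\{+,\times\}\subseteq L\subseteq C^\infty$.*

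To our knowledge, these are the first syntax-free fully abstract models of a higher-order recursive language with a derivative operator on the reals.

Our first contribution is a definability argument that needs no finite elements. The relational models of PCF and FPC [16,19] approximate every type by finite sets, which smoothness rules out. We use instead that, over a countable library, the programs of a type form a countable coproduct of Euclidean spaces, with their real constants as coordinates.

The second is a way to admit all smooth functions while keeping arities of this kind. Morphisms are asked to preserve *almost all* relations, in the sense of a countably complete filter.

The third is a rigidity argument, which shows that contexts with arbitrary smooth operations observe no more than polynomial ones. This is what makes $\mathcal S$ independent of the library. The statement fails for suprema of programs, and it fails once integration is added.

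## 2 Why do the existing techniques not suffice?

**Plain ω-cpos have no derivative operator.** Suppose that $D$ is ω-continuous on all partial maps $\mathbb R\rightharpoonup\mathbb R$, and that $D(g)=g'(0)$ for smooth total $g$. The zero function is the supremum of its restrictions to $\{0\}\cup\{|x|\ge 1/n\}$, so $D$ returns $0$ on one of them. That restriction also has a smooth extension with derivative $1$ at the origin, contradicting monotonicity. The relations must therefore cut down the function spaces themselves.

**Smoothness is not enough.** Let $\Omega$ be a divergent term. Let $g_+$ and $g_-$ be the zero function restricted to the positive and to the negative reals. The terms
$$\lambda F.\,(F\,g_+;\;F\,g_-)\qquad\text{and}\qquad\lambda F.\,F(\lambda x.\Omega)\tag{2.1}$$
are equivalent over $C^\infty\cup\{\partial\}$. They are separated by the functional that returns $0$ when $g(1)$ or $g(-1)$ is defined. This variant of Plotkin's parallel or [18] is continuous and smooth.

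**Relations of finite arity are not enough.** Take the library $\{+,\times,\partial,\int_0^1\}$ and put $q(g)=(g(0)-1)^2+\int_0^1(g'-g)^2$. The terms
$$\lambda g.\,(q(g);\;0)\qquad\text{and}\qquad\lambda g.\,(\mathbf{sign}\,q(g);\;0)\tag{2.2}$$
are equivalent over this library, but they differ at $g=\exp$. The exponential is smooth. By Lagrange interpolation, it also preserves every relation of finite arity that polynomials preserve. So imposing both smoothness and finitary sequentiality does not remove it.

We prove both equivalences in Section 4.5.

## 3 Syntax for an ML-like language with derivatives

A partial map $X\rightharpoonup Y$ is a function $X\to Y_\bot$. Partial maps are ordered pointwise, and they are composed and applied strictly. The reals carry the discrete order. A *smooth* partial map has an open domain and is $C^\infty$ there. Chains are increasing sequences, and a set is *admissible* if it is closed under suprema of chains.

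**Definition 3.1 (Primitives).** A *primitive* $c$ of arity $(l,m,n)$ takes smooth partial maps $g_1,\dots,g_l:\mathbb R^m\rightharpoonup\mathbb R$ and a point $x\in\mathbb R^n$ to an element $c(g,x)\in\mathbb R_\bot$. We require that:

1. $c$ is monotone and ω-continuous in $g$;
2. for smooth $G_1,\dots,G_l:\mathbb R^k\times\mathbb R^m\rightharpoonup\mathbb R$, the partial map $(u,x)\mapsto c(G(u,-),x)$ is smooth.

It is an *operation* if $l=0$ and an *operator* otherwise. A *library* is a set of primitives.

The operations are exactly the members of $C^\infty$. The operator $\partial(g,x)=g'(x)$ is defined wherever $g$ is. The integral $\int_0^1 g$ is defined when $[0,1]\subseteq\operatorname{dom}g$. Any coordinate of the flow of $y'=g(y)$ is another operator. For the last two, condition 1 follows from compactness and condition 2 is smooth dependence on parameters.

We use the source language of [11], a call-by-value version of FPC [5]. Its types are
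$$\sigma,\tau::=\mathbf{real}\mid\mathbf 0\mid\mathbf 1\mid\sigma\times\tau\mid\sigma\sqcup\tau\mid\sigma\to\tau\mid\alpha\mid\mu\alpha.\tau .$$
Terms have closed types. Besides the usual introduction and elimination forms, we have:

- a constant for every real number;
- $\mathbf{sign}\,t:\mathbf 1\sqcup\mathbf 1$, which is undefined when $t$ is zero;
- for each $c\in L$, a term $c(t_1,\dots,t_l,s_1,\dots,s_n):\mathbf{real}$, where $t_j:\mathbf{real}^m\to\mathbf{real}$ and $s_i:\mathbf{real}$.

Recursive types give term recursion and $\Omega$. A type is *simple* if it contains no $\mu$ and no type variable. A term of simple type may use recursive types internally.

## 4 Categorical models from open logical relations

### 4.1 Probe systems

A *space* is a countable coproduct of Euclidean spaces $\mathbb R^n$, with $n\ge0$. The data types of [11] denote objects of this form. Finite products of spaces are spaces.

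For a partial map $f$, its *support* $\delta f$ equals $1$ on $\operatorname{dom}f$ and is undefined elsewhere. For real-valued $b$, the map $\operatorname{cond}(b,f,g)$ equals $f$ where $b<0$, equals $g$ where $b>0$, and is undefined elsewhere.

**Definition 4.1 (Probe system).** A *probe system* consists of:

- a category of *worlds*, with at most continuum many arrows;
- a functor $|{-}|$ from it to spaces and smooth total maps;
- for each world $w$, a set $O(w)$ of smooth partial maps $|w|\rightharpoonup\mathbb R$, called *observables*.

Writing $f\rho$ for $f\circ|\rho|$, we require:

- **(P1)** $O(w)$ is admissible, contains $\bot$ and the constants, and is closed under $\delta$ and $\operatorname{cond}$. If $f\in O(w)$ and $\rho:v\to w$, then $f\rho\in O(v)$.
- **(P2)** Each $w$ has a chosen arrow $w^+\to w$ lying over the projection $|w|\times\mathbb R\to|w|$, and the last coordinate belongs to $O(w^+)$.

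Write $w^{+m}$ for the $m$-fold extension. The system *respects* a primitive $c$ if, for all $G_j\in O(w^{+m})$ and $a_i\in O(w)$, the map $u\mapsto c(G(u,-),a(u))$ belongs to $O(w)$.

Up to isomorphism, probe systems form a set, and we fix representatives. The *smooth system* has the spaces $\mathbb R^n$ as worlds, smooth maps as arrows, and all smooth partial maps as observables. It respects every primitive. It is a smooth, unary counterpart of the relation used in [11].

Fix a library $L$. A statement holds for *almost all* systems if there is a countable $\Sigma\subseteq L$ such that it holds for every system respecting all members of $\Sigma$. A countable conjunction of such statements again holds for almost all systems. For countable $L$, "almost all" just means "all that respect $L$".

### 4.2 The model

**Definition 4.2 (The category $\mathcal M(L)$).** An object is an ω-cpo $X$ together with a set $X(w)$ of partial maps $|w|\rightharpoonup X$, for every world $w$ of every probe system. We require:

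- **(R1)** $X(w)$ is admissible, contains $\bot$, and is closed under $\operatorname{cond}(b,-,-)$ for $b\in O(w)$. If $f\in X(w)$ and $\rho:v\to w$, then $f\rho\in X(v)$.
- **(R2)** If $f\in X(w)$, then $\delta f\in O(w)$.
- **(R3)** For each $x\in X$, in almost all systems, the constant map $x$ belongs to every $X(w)$.

A morphism $h:X\rightharpoonup Y$ is an ω-continuous map $X\to Y_\bot$ such that, in almost all systems, $f\in X(w)$ implies $hf\in Y(w)$.

Morphisms compose. Since "almost all" is closed under countable conjunctions, they form ω-cpos under the pointwise order. As in [19], we place relations directly on partial maps. Conditions (R1) and (R2) do the work that the lifted partiality monad does in [11].

Let $\operatorname{tag}:X\sqcup Y\to\{-1,1\}$ indicate the summand, and let $\operatorname{out}_1,\operatorname{out}_2$ be the partial projections onto the summands. Write $f\cdot a$ for pointwise application. The type formers are interpreted as follows.

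- We put $\mathbb R(w)=O(w)$, $\mathbf 0(w)=\{\bot\}$ and $\mathbf 1(w)=\{f:\delta f\in O(w)\}$.
- $f\in(X\times Y)(w)$ iff $\pi_1f\in X(w)$ and $\pi_2f\in Y(w)$.
- $f\in(X\sqcup Y)(w)$ iff $\operatorname{tag}f\in O(w)$, $\operatorname{out}_1f\in X(w)$ and $\operatorname{out}_2f\in Y(w)$.
- $X\Rightarrow Y$ is the ω-cpo of morphisms $X\rightharpoonup Y$. A map $f$ belongs to $(X\Rightarrow Y)(w)$ iff $\delta f\in O(w)$ and $(f\rho)\cdot a\in Y(v)$ for all $\rho:v\to w$ and $a\in X(v)$.

**Proposition 4.3.** *These are objects of $\mathcal M(L)$. The usual interpretations of the term formers for products, sums, functions, constants, $\mathbf{sign}$ and the primitives of $L$ yield morphisms. Every morphism $\mathbb R^n\rightharpoonup\mathbb R$ is smooth.*

*Proof.* Projections, tags, supports and application are continuous, and they commute with reindexing and with $\operatorname{cond}$. This gives (R1). Conditions (R2) and (R3) are immediate; for $X\Rightarrow Y$, condition (R3) is the definition of a morphism.

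If $f\in X(w)$ and $g\in Y(w)$, the restriction of $f$ to $\operatorname{dom}g$ is $\operatorname{cond}(\delta g,\bot,f)\in X(w)$. Hence the strict pair $\langle f,g\rangle$ lies in $(X\times Y)(w)$. Together with (R3), restriction also shows that constant maps are morphisms.

The left injection of $f$ has tag $\operatorname{cond}(\delta f,\bot,-1)$, and the right injection is similar. Case analysis of $f$, with branches $h,k$ and environment $z$, gives
$$\operatorname{cond}\big(\operatorname{tag}f,\;h\langle z,\operatorname{out}_1f\rangle,\;k\langle z,\operatorname{out}_2f\rangle\big).$$
The sign of $f$ has tag $\operatorname{cond}(f,-1,1)$, and its two projections have supports $\operatorname{cond}(f,1,\bot)$ and $\operatorname{cond}(f,\bot,1)$.

Evaluation preserves the relations by definition. Let $h:Z\times X\rightharpoonup Y$ be a morphism. Each $h(z,-)$ is a morphism, because constant maps are. In a system whose relations $h$ preserves, $((\lambda h)z\rho)\cdot a=h\langle z\rho,a\rangle$ lies in $Y(v)$ for all $z\in Z(w)$ and $a\in X(v)$. So $\lambda h$ is a morphism.

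Every morphism preserves the relations of the smooth system. Applying a morphism $\mathbb R^n\rightharpoonup\mathbb R$ to the identity of $\mathbb R^n$ shows that it is smooth. A primitive $c\in L$ can therefore be applied to elements of $\mathbb R^m\Rightarrow\mathbb R$, and it is continuous in them.

Finally, take a system that respects $c$, and a related tuple of arguments $(g,a)$ at $w$. Let $\rho:w^{+m}\to w$ be the chosen arrow, and let $y$ be the tuple of the last $m$ coordinates. Then $G_j=(g_j\rho)\cdot y$ is observable. So $c(g,a)$ is the restriction of the observable $u\mapsto c(G(u,-),a(u))$ to the domain of the tuple. ∎

In particular, $[\![\mathbf{real}^n\to\mathbf{real}]\!]$ in $\mathcal S$ consists of exactly the smooth partial maps.

### 4.3 Recursive types

We use the following standard result [22,5]. Suppose that an $\omega\mathbf{Cpo}$-enriched category has a zero object whose zero maps are least. Suppose also that each chain of embedding-projection pairs has a *bilimit*, that is, a cocone of such pairs $(e_n,p_n)$ with $\sup_n e_np_n=\mathrm{id}$. Then locally continuous functors $F$ of mixed variance have locally continuous parametrised fixed points. The action of the fixed point on endomorphisms $f$, used in both variances, is the least solution $g$ of $g=\mathrm{roll}\circ F(f,g)\circ\mathrm{roll}^{-1}$.

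In $\mathcal M(L)$, the zero object is $\mathbf 0$, and $\times,\sqcup,\Rightarrow$ are locally continuous. Given a chain $(X_n)$, let $X$ be the bilimit of the underlying ω-cpos and partial maps, and put
$$X(w)=\{f: p_nf\in X_n(w)\text{ for all }n\}.$$
Condition (R1) is inherited, and (R2) holds because $\delta f=\sup_n\delta(p_nf)$. Condition (R3) is a countable conjunction. So is the statement that $e_n$ is a morphism, since each $p_me_n$ is one. Thus $\mathcal M(L)$ has bilimits and interprets the whole language.

For closed $\tau$, define $r_n^\tau:[\![\tau]\!]\rightharpoonup[\![\tau]\!]$ as follows. Put $r_0^\tau=\bot$, and let $r_{n+1}^\tau$ be the identity at $\mathbf{real}$, $\mathbf 0$ and $\mathbf 1$. At the other types, put
$$r_{n+1}^{\sigma\times\tau}=r_n^\sigma\times r_n^\tau,\qquad r_{n+1}^{\sigma\sqcup\tau}=r_n^\sigma\sqcup r_n^\tau,\qquad r_{n+1}^{\sigma\to\tau}(h)=r_n^\tau\,h\,r_n^\sigma,$$
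$$r_{n+1}^{\mu\alpha.\tau}=\mathrm{roll}\circ r_n^{\tau[\mu\alpha.\tau/\alpha]}\circ\mathrm{roll}^{-1}.$$
The next lemma is the familiar minimal invariance property [17].

**Lemma 4.4.** *The maps $r_n^\tau$ form a chain with supremum $\mathrm{id}$. Each is a composite of definable maps $\tau\rightharpoonup\tau_n\rightharpoonup\tau$, with $\tau_n$ simple.*

*Proof.* Induction on $n$ gives $r_n\le r_{n+1}\le\mathrm{id}$. It also gives the factorisation, starting from $\tau_0=\mathbf 0$. The suprema $r^\tau$ satisfy the defining equations with the indices removed.

We claim that $\tau(f)\le r^{\tau[\sigma]}$ for every open type $\tau$, closed types $\sigma_i$ and endomorphisms $f_i\le r^{\sigma_i}$. This follows by induction on $\tau$. At a $\mu$-type, the induction hypothesis bounds every iterate of the least fixed point that gives $\tau(f)$. For closed $\tau$, the claim reads $\mathrm{id}\le r^\tau$. ∎

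### 4.4 Comparing models

Running the construction with the smooth system alone gives the *smooth model*, which interprets every library. Running it with no systems gives plain ω-cpos, which interpret libraries of operations as in [11].

**Lemma 4.5.** *Let $M$ and $N$ be any two of the models above that interpret a library $\Sigma$. There is a type-indexed relation $\sim$ between them that relates the two denotations of every $\Sigma$-term. It is equality at $\mathbf{real}$ and $\mathbf 1$, and componentwise at products and sums. Functions are related iff they take related arguments to related results, where $\bot$ is related only to $\bot$.*

*Proof.* We use a subscone, as in [11]. Its objects are triples $(X,Y,R)$, with $X$ in $M$, $Y$ in $N$ and $R\subseteq X\times Y$ admissible. Its morphisms are the pairs of morphisms that send $R$ into $R'\cup\{(\bot,\bot)\}$. The clauses in the statement give products, sums and function spaces. For bilimits, relate two elements when all their projections are related.

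Related elements of $\mathbf{real}^m\to\mathbf{real}$ are equal as partial maps, so the primitives preserve $\sim$. The subscone therefore interprets the language, and both projections preserve the interpretation. ∎

A closed term of type $\mathbf{real}$ thus has a *result* in $\mathbb R_\bot$ that does not depend on the model. Section 6 shows that, over $C^\infty\cup\{\partial\}$, this is the result of running the term.

We write $t\lesssim_L s$ if, for every closing $L$-context $C$ of type $\mathbf{real}$, whenever $C[t]$ has a defined result, $C[s]$ has the same result. The semantics is compositional and monotone, so $[\![t]\!]\le[\![s]\!]$ implies $t\lesssim_L s$.

### 4.5 Two examples

For (2.1), take the worlds $\{0,1,2\}\times\mathbb R^n$, with projections as arrows. A triple $(f_0,f_1,f_2)$ of smooth partial maps is observable if $f_0=f_1=f_2$ on $\operatorname{dom}f_1\cap\operatorname{dom}f_2$. This is a smooth version of one of Sieber's relations [21]. It respects every operation, and it respects $\partial$ because the intersection is open.

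The triple $([\![\lambda x.\Omega]\!],g_+,g_-)$ is related, since no number is both positive and negative. Hence, if $F\in\mathcal S$ is defined at $g_+$ and $g_-$, it takes the same value at $\lambda x.\Omega$. Monotonicity gives the converse, so the two terms are equal in $\mathcal S$.

For (2.2), take the worlds $\mathbb R^n$ with projections. The observables are the locally polynomial maps with open domain. Such a map is a single polynomial on any connected open subset of its domain, so this system respects $\int_0^1$ as well as $+$, $\times$ and $\partial$. Every real function in $\mathcal M(\{+,\times,\partial,\int_0^1\})$ is therefore locally polynomial. For such $g$ we have $q(g)>0$ whenever $q(g)$ is defined, so the two terms are equal.

## 5 Full abstraction from logical relations

### 5.1 Countable libraries: programs as a space

Let $L$ be countable. For a simple type $\sigma\ne\mathbf{real}$, a *template* is a value $x_1,\dots,x_k:\mathbf{real}\vdash v:\sigma$ that contains no real constants. There are countably many templates. Let $|\sigma|$ be the space with one copy of $\mathbb R^k$ for each template, and let $\gamma_\sigma:|\sigma|\to[\![\sigma]\!]$ be given by their denotations. Put $|\mathbf{real}|=\mathbb R$, with $\gamma$ the identity.

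Every closed value is an instance of a template, or a real constant. Moreover, a closed term of simple type with defined denotation has the denotation of a closed value. This follows by induction on the type, using constants at $\mathbf{real}$ and $\lambda x.\,t\,x$ at function types. So the image of $\gamma_\sigma$ contains every definable element of $[\![\sigma]\!]$.

For a list $\Gamma$ of simple types, let $|\Gamma|$ and $\gamma_\Gamma$ be the corresponding products. Let $D_\sigma(\Gamma)$ be the least admissible set of partial maps $|\Gamma|\rightharpoonup[\![\sigma]\!]$ that contains the *generators* $[\![t]\!]\circ\gamma_\Gamma$, for $\Gamma\vdash t:\sigma$. We use the following principle repeatedly.

> $(*)$ An operation that is continuous in each argument, and takes generators to generators, preserves the sets $D$.

To see this, treat one argument at a time. The preimage of an admissible set under a continuous map is admissible.

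Take the lists $\Gamma$ as worlds, the projections onto prefixes as arrows, $\Gamma^+=\Gamma,\mathbf{real}$, and $O=D_{\mathbf{real}}$. On each component of $|\Gamma|$, a generator is a morphism $\mathbb R^k\rightharpoonup\mathbb R$, so it is smooth. Suprema of chains of smooth partial maps are smooth. By $(*)$, this is a probe system that respects $L$. It is therefore, up to isomorphism, one of the systems in Definition 4.2. Write $[\![\sigma]\!](\Gamma)$ for the relations it carries.

**Theorem 5.1 (Definability).** *Let $L$ be countable and $\sigma$ simple. Then:*

1. *$[\![\sigma]\!](\Gamma)=D_\sigma(\Gamma)$ for all $\Gamma$;*
2. *the only admissible subset of $[\![\sigma]\!]_\bot$ that contains all denotations of closed terms is $[\![\sigma]\!]_\bot$ itself.*

*Statement 2 also holds at every closed type.*

*Proof.* Statement 1 at the empty list implies statement 2, by (R3). We prove statement 1 by induction on $\sigma$.

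It holds by definition at $\mathbf{real}$ and $\mathbf 0$. At $\mathbf 1$, apply $(*)$ to the definable constant maps between $\mathbf 1$ and $\mathbf{real}$. At products, apply it to projections and pairing. At sums, apply it to $\operatorname{tag}$, to $\operatorname{out}_i$ and to the identity
$$f=\operatorname{cond}(\operatorname{tag}f,\ \mathbf{inl}\operatorname{out}_1f,\ \mathbf{inr}\operatorname{out}_2f).$$

Consider $\sigma\to\tau$. If $f\in D_{\sigma\to\tau}(\Gamma)$, then $(*)$ gives $\delta f\in O(\Gamma)$. It also gives $(f\rho)\cdot a\in D_\tau(\Delta)$ for $\rho:\Delta\to\Gamma$ and $a\in D_\sigma(\Delta)$. By the induction hypothesis, $f\in[\![\sigma\to\tau]\!](\Gamma)$.

For the converse, let $\rho:\Gamma,\sigma\to\Gamma$ be the projection, and let $y\in D_\sigma(\Gamma,\sigma)$ be the generator given by the last variable. Put $U(g)=(g\rho)\cdot y$. The map $U$ is continuous. On total maps $g$ it also reflects the order, because statement 2 for $\sigma$ lets us compare continuous functions on the image of $\gamma_\sigma$.

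Let $\Lambda$ be the set of total members of $D_{\sigma\to\tau}(\Gamma)$. A chain in $U(\Lambda)$ comes from a chain in $\Lambda$, so $U(\Lambda)$ is admissible. By λ-abstraction, it contains all generators of $D_\tau(\Gamma,\sigma)$. Hence it contains $D_\tau(\Gamma,\sigma)$.

Now let $f\in[\![\sigma\to\tau]\!](\Gamma)$. By the induction hypothesis, $y$ is related, and so $U(f)\in D_\tau(\Gamma,\sigma)$. Thus $U(f)=U(g)$ for some $g\in\Lambda$. Statement 2 for $\sigma$ gives $f=g$ on $\operatorname{dom}f$. Therefore $f=\operatorname{cond}(\delta f,\bot,g)$, which lies in $D_{\sigma\to\tau}(\Gamma)$ by $(*)$.

Statement 2 at an arbitrary closed type follows from Lemma 4.4. ∎

**Lemma 5.2.** *Let $L$ be any library and $\sigma$ a simple type. If $x\not\le y$ in $[\![\sigma]\!]_\bot$, there is a morphism $K:[\![\sigma]\!]\rightharpoonup\mathbb R$ with $Kx\not\le Ky$. If $L$ is countable, $K$ can be chosen definable.*

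*Proof.* If $y=\bot$, take a constant map. Otherwise, use induction on $\sigma$. At $\mathbf{real}$, take the identity. At a product, pass to a component. At a sum, use the tag or pass to the common summand. At a function type, choose $a$ with $x(a)\not\le y(a)$ and evaluate at $a$. For countable $L$, Theorem 5.1 lets us choose $a$ definable. ∎

**Corollary 5.3.** *For countable $L$ and closed terms of simple type, $t\lesssim_L s$ implies $[\![t]\!]\le[\![s]\!]$.*

### 5.2 Arbitrary libraries

Over an uncountable library, programs no longer form a space. We compare the model with its countable counterparts.

Let $M=\mathcal M(L)$, let $\Sigma\subseteq L$ be countable, and let $N=\mathcal M(\Sigma)$. Let $\sim$ be the relation of Lemma 4.5, and take templates over $\Sigma$. Theorem 5.1 has two consequences at simple types.

- The set $[\![\sigma]\!]^N$ has at most continuum many elements. Indeed, the admissible closure of the definable elements is reached in $\omega_1$ stages, each of at most that size.
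- If $x\sim y$ and $x\sim y'$, then $y=y'$. This follows by induction on the type. At function types, apply all three elements to closed $\Sigma$-values.

We build a second probe system $W_\Sigma$. A world $w$ is a finite list of entries, and the arrows are the projections onto prefixes. There are two kinds of entry:

- a simple type $\sigma$, with the space $|\sigma|$ and the map $\gamma_\sigma$ into $[\![\sigma]\!]^N$;
- a pair $(\sigma,b)$ with $b\in[\![\sigma]\!]^N$, with the space $|\sigma|\sqcup\{*\}$ and the extension of $\gamma_\sigma$ by $*\mapsto b$.

Taking products gives an object $\Gamma_w$ of $N$ and a map $\gamma_w:|w|\to\Gamma_w$. Put $w^+=w,\mathbf{real}$, and
$$O(w)=\{d\circ\gamma_w\ :\ d:\Gamma_w\rightharpoonup\mathbb R\text{ in }N\}.$$

On each component, $\gamma_w$ is a morphism of $N$, so the observables are smooth. By Theorem 5.1, precomposition with $\gamma_w$ reflects the order on morphisms of $N$. Hence $O(w)$ is admissible. The other conditions hold because $N$ interprets the language over $\Sigma$. So $W_\Sigma$ is a probe system that respects $\Sigma$.

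**Lemma 5.4.** *Let $\sigma$ be simple and $w$ a world of $W_\Sigma$. A partial map $f$ lies in $[\![\sigma]\!]^M(w)$ iff there is a morphism $d:\Gamma_w\rightharpoonup[\![\sigma]\!]^N$ of $N$ with $f(u)\sim d(\gamma_wu)$ for all $u\in|w|$.*

*Proof.* Say that such a $d$ *tracks* $f$. We use induction on $\sigma$. The cases $\mathbf{real}$, $\mathbf 0$ and $\mathbf 1$ are immediate. At products and sums, take tracking morphisms apart and reassemble them as in Theorem 5.1.

Consider $\sigma\to\tau$. If $f$ is tracked, then so is $\delta f$, and so is $(f\rho)\cdot a$ for every tracked $a$. By the induction hypothesis, $f$ is related.

Conversely, let $f\in[\![\sigma\to\tau]\!]^M(w)$. At the world $w,\sigma$, let $y$ interpret the last coordinate as a template instance in $M$. By Lemma 4.5, the last projection tracks $y$, so $y$ is related. Hence $(f\rho)\cdot y$ is related, and it is tracked by some $k:\Gamma_w\times[\![\sigma]\!]^N\rightharpoonup[\![\tau]\!]^N$.

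Now take any $a\sim b$ at $\sigma$. Repeat the argument at the world $w,(\sigma,b)$, extending $y$ by $*\mapsto a$. This gives a tracking morphism $k_{a,b}$. The relation $\sim$ is single-valued, so $k_{a,b}$ and $k$ agree on the image of $|w|\times|\sigma|$. By Theorem 5.1, they are equal. Evaluating at $*$ gives
$$f(u)(a)\sim k(\gamma_wu,b)\qquad\text{for all }u\text{ and all }a\sim b.$$
Write $\delta f=d_0\circ\gamma_w$. Then $\lambda k$, restricted to the domain of $d_0$, tracks $f$. ∎

*Proof of Theorem A.* The definability statement is Theorem 5.1, and soundness was noted in Section 4.4. Suppose that $t\lesssim_L s$. By λ-abstraction, we may assume that the terms are closed.

First let their type $\sigma$ be simple, and let $K:[\![\sigma]\!]\rightharpoonup\mathbb R$ be any morphism of $M$. By (R3), there is a countable $\Sigma\subseteq L$ such that the constant $K$ is related in every system respecting $\Sigma$. Enlarge $\Sigma$ to contain the primitives of $t$ and $s$.

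Lemma 5.4 at the empty world gives $K'$ in $N$ with $K\sim K'$. Since $t\lesssim_\Sigma s$, Corollary 5.3 gives $[\![t]\!]^N\le[\![s]\!]^N$. Therefore
$$K[\![t]\!]^M=K'[\![t]\!]^N\le K'[\![s]\!]^N=K[\![s]\!]^M .$$
By Lemma 5.2, $[\![t]\!]^M\le[\![s]\!]^M$.

For a general type, write $r_n=e_np_n$ as in Lemma 4.4. The terms $p_nt\lesssim_L p_ns$ have simple type, so $r_n[\![t]\!]\le r_n[\![s]\!]$. Taking suprema completes the proof. ∎

**Corollary 5.5 (Extensionality).** *For any library $L$ and closed values $f,g:\sigma\to\tau$, we have $f\lesssim_L g$ iff $f\,t\lesssim_L g\,t$ for all closed terms $t:\sigma$.*

*Proof.* One direction is immediate. For the other, $f$, $g$ and a given context use finitely many primitives, so we may assume that $L$ is countable. By Theorem A, $[\![f]\!]\le[\![g]\!]$ on definable arguments. By Theorem 5.1, the inequality holds on all arguments. ∎

## 6 Operational semantics of nested derivatives

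From now on, we work over $C^\infty\cup\{\partial\}$ and take denotations in $\mathcal S$. We evaluate derivatives by tracing, as Abadi and Plotkin [1] do for a first-order language.

An *expression* of depth $n$ is built from variables $\xi_1,\dots,\xi_n$, real constants, $+$, $\times$, and symbols $\varphi^{(\alpha)}$ for the partial derivatives of all orders of operations $\varphi$. The chain rule gives a formal derivative $\partial e/\partial\xi_i$, which is defined wherever $e$ is.

A *stack* is a list $\kappa=(e_1,\dots,e_n)$, where $e_i$ has depth $i-1$. We require its *base point* $z$, given by $z_i=e_i(z_1,\dots,z_{i-1})$, to be defined. A *term over $\kappa$* is a closed term whose real constants are quoted expressions $\ulcorner e\urcorner$ of depth $n$ that are defined at $z$. These count as values.

Evaluation $\kappa\vdash t\Downarrow v$ follows the usual left-to-right call-by-value rules, with three additions.

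- $\varphi(\ulcorner a_1\urcorner,\dots,\ulcorner a_k\urcorner)$ returns $\ulcorner\varphi(a_1,\dots,a_k)\urcorner$ if this expression is defined at $z$. Otherwise it is stuck.
- $\mathbf{sign}\ulcorner e\urcorner$ returns the sign of $e(z)$. It is stuck if $e(z)=0$.
- $\partial(v,\ulcorner e\urcorner)$ evaluates $v\ulcorner\xi_{n+1}\urcorner$ over the stack $\kappa,e$. If that returns $\ulcorner e'\urcorner$, the result is $\ulcorner(\partial e'/\partial\xi_{n+1})[e/\xi_{n+1}]\urcorner$.

The *run* of a term is the sequence of steps taken by this deterministic procedure. It terminates, gets stuck or is infinite.

For $u$ near $z$, let $[\![t]\!]_u$ be the denotation of $t$ with each $\ulcorner e\urcorner$ replaced by the constant $e(u)$.

**Theorem 6.1 (Adequacy).** *A closed term of type $\mathbf{real}$ has result $c\in\mathbb R$ iff its run over the empty stack terminates in an expression with value $c$.*

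*Proof.* We first show soundness: if $\kappa\vdash t\Downarrow v$, then $[\![t]\!]_u=[\![v]\!]_u$ for all $u$ near $z$. We use induction on the derivation. The cases for operations and signs hold because their side conditions are open. In the case for $\partial$, the hypothesis gives $[\![v]\!]_u(x)=e'(u,x)$ near $(z,e(z))$. Differentiating in $x$ and putting $x=e(u)$ gives the claim.

For termination, we use relations $a\lhd^\kappa v$ between elements of $[\![\tau]\!]$ and values over $\kappa$. They should be admissible in $a$ and stable under extension of $\kappa$. We want $a\lhd^\kappa v$ to hold iff $a\le[\![v]\!]_z$ and the following conditions are met.

- At products, sums and recursive types, the components are related.
- At function types, let $\kappa'$ extend $\kappa$ and let $b\lhd^{\kappa'}v'$. If $a(b)$ is defined, then $\kappa'\vdash v\,v'\Downarrow v''$ with $a(b)\lhd^{\kappa'}v''$.

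Such relations exist by Pitts's argument [17]. The admissible, extension-stable families that imply $a\le[\![v]\!]_z$ form a complete lattice. The clauses define a map $\Phi(A,B)$ on it, antitone in the family $A$ used for arguments and monotone in the family $B$ used elsewhere. The Knaster–Tarski theorem gives $B\subseteq A$ with $A=\Phi(B,A)$ and $B=\Phi(A,B)$. By induction on $n$, if $a\mathrel Av$ and $r_na$ is defined, then $r_na\mathrel Bv$. Lemma 4.4 and admissibility give $A=B$.

We now prove the following by induction on terms $\Gamma\vdash t:\tau$. If $a_i\lhd^\kappa v_i$ and $[\![t]\!](a)$ is defined, then $\kappa\vdash t[v/x]\Downarrow v'$ with $[\![t]\!](a)\lhd^\kappa v'$.

The only case beyond the usual ones is $\partial$. Let $f\lhd^\kappa v$ and $c\lhd^\kappa\ulcorner e\urcorner$, and suppose that $f'(c)$ is defined. Then $f(c)$ is defined, and $c\lhd^{\kappa,e}\ulcorner\xi_{n+1}\urcorner$. So $v\ulcorner\xi_{n+1}\urcorner$ terminates, and hence so does $\partial(v,\ulcorner e\urcorner)$. By soundness, its value at $z$ is the derivative of $[\![v]\!]_z$ at $c$. This equals $f'(c)$, because $f\le[\![v]\!]_z$ and $f$ has an open domain. ∎

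## 7 One model for all smooth operations

Theorem B does not follow from continuity. Consider the functional that returns $0$ if some derivative of $g$ at the origin differs from $1$, and is undefined otherwise. It is a supremum of programs over $\{+,\times,\partial\}$. It agrees with $\lambda g.\,(g\,0;\,0)$ on all locally polynomial arguments, but not on $\exp$. We must show that no actual program behaves in this way.

A run depends on the meaning of the operation symbols only through its definedness checks and sign tests. So we may reinterpret some symbols and compare the runs.

**Lemma 7.1 (Rigidity).** *Let $Q$ be a closed term with designated operation symbols $\varphi_1,\dots,\varphi_r$.*

1. *A finite initial part of the run of $Q$ consults finitely many numbers $\varphi_j^{(\alpha)}(y)$. An interpretation with the same domains that agrees on these numbers gives the same initial part. If the original run gets stuck there, so does the new one.*
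2. *Let $\psi_0,\psi_1$ be interpretations with the same domains, and put $\psi_\lambda=(1-\lambda)\psi_0+\lambda\psi_1$. If $Q$ terminates under $\psi_\lambda$ for all $\lambda\in[0,1]$, then all these runs coincide.*

*Proof.* The first statement follows by induction on the steps. For the second, note that the value of a fixed expression at the base point of a fixed stack is a continuous function of $\lambda$ with open domain. A terminating run makes finitely many checks, and each outcome is an open condition on $\lambda$. So the run is locally constant in $\lambda$, and $[0,1]$ is connected. ∎

**Theorem 7.2.** *Let $\{+,\times\}\subseteq L\subseteq C^\infty\cup\{\partial\}$. For $L$-terms, $t\lesssim_L s$ implies $t\lesssim_{L\cup C^\infty}s$.*

*Proof.* Suppose that a context $C$ over $L\cup C^\infty$ refutes the conclusion. If $C[t]$ and $C[s]$ return different numbers, append a test that diverges outside a small interval around the first. We may thus assume that $P=C[t]$ terminates and $Q=C[s]$ does not.

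Regard the operations occurring in $C$ as fresh symbols $\varphi=(\varphi_1,\dots,\varphi_r)$, and keep those in $t$ and $s$ fixed. Nullary operations are constants or $\Omega$, so we may assume that all arities are positive.

*Making the domains definable.* The run of $P$ consults $\varphi_j$ on a finite set $Z_j$. Choose $\varepsilon>0$ so that, for each $j$, the closed $\varepsilon$-balls around the points of $Z_j$ are disjoint and lie in $\operatorname{dom}\varphi_j$. The union of the corresponding open balls is
$$U_j=\Big\{x:\prod_{y\in Z_j}\big(\|x-y\|^2-\varepsilon^2\big)<0\Big\}.$$
Restrict $\varphi_j$ to $U_j$. The run of $P$ is unchanged. By monotonicity and Theorem 6.1, $Q$ still does not terminate. Any polynomial restricted to $U_j$ is definable over $L$.

*Bounding the run of $Q$.* Let $\mathcal A$ be the set of tuples $\psi$ of polynomials, restricted to the sets $U_j$, that agree with $\varphi$ on the numbers consulted by the run of $P$. This set is convex, and it is nonempty by Hermite interpolation.

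By Lemma 7.1(1), $P$ terminates under every $\psi\in\mathcal A$. Substituting the definitions of $\psi$ into $C$ gives an $L$-context. Since $t\lesssim_L s$, the term $Q$ also terminates under every $\psi\in\mathcal A$. By Lemma 7.1(2), all these runs of $Q$ have the same length $n$.

*The contradiction.* Run $Q$ under $\varphi$ for $n+1$ steps, or until it gets stuck. By Hermite interpolation, some $\psi\in\mathcal A$ also agrees with $\varphi$ on the finitely many numbers consulted during these steps. By Lemma 7.1(1), the run of $Q$ under $\psi$ gets stuck or takes more than $n$ steps. This is impossible. ∎

*Proof of Theorem B.* By Theorem 7.2, the preorders $\lesssim_L$ and $\lesssim_{L\cup C^\infty}$ agree on $L$-terms. By Theorem A, the latter is the order of $\mathcal M(L\cup C^\infty)$. This model is $\mathcal S$ if $\partial\in L$, and $\mathcal M(C^\infty)$ otherwise. ∎

## 8 Final remarks

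Open logical relations with first-order arities determine the whole contextual theory of these languages. For a library of smooth operations and $\partial$ that includes $+$ and $\times$, every valid rewrite remains valid when further smooth operations are added. Example (2.2) shows that this can fail in the presence of integration. So the dependence on the library in Theorem A cannot be removed.

The results have limits. We assume smooth primitives, whereas [11] needs only differentiable ones. We use all real constants, and partiality is the only effect. Our relations are of Kripke type, and we do not claim that the fixed-arity relations of [11] suffice. As in [16], the definition of the model is free of syntax, but the completeness proof finds a system built from programs among all the systems. We obtain no decision procedure, and Loader's theorem [10] gives no reason to expect one.

For uncountable libraries, we prove full abstraction without proving that definable elements are dense. We do not know whether $\mathcal S$ would remain fully abstract if we used only the systems that respect all smooth operations at once.

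## 9 Related Work

Our language, the use of Euclidean arities and the subscone treatment of recursive types come from Lucatelli Nunes and Vákár [11,12]. Open logical relations were introduced under that name in [2]. Huot, Staton and Vákár [6] model a total higher-order language in diffeological spaces, and Vákár [24] extends the model to recursion and proves it adequate. Abadi and Plotkin [1] prove adequacy for a first-order language with nested derivatives, and Section 6 adapts their tracing semantics. Higher-order languages with derivative operators are given semantics in [3,4,20]. These works do not establish full abstraction.

Our construction belongs to the line that runs from Sieber [21] and Jung and Tiuryn [7] to O'Hearn and Riecke [16]. The use of contexts as worlds in Theorem 5.1 is the idea of [7]. The closest earlier model is that of Riecke and Sandholm [19] for call-by-value FPC. Matache, Moss and Staton [13,14] recast such models as sheaves, and treat smoothness and sequentiality as separate instances of one framework. These full abstraction proofs rely on definable finite approximations of the identity, in the manner of Milner [15]. Here a morphism below the identity of $\mathbf{real}$ has an open domain, so it has a finite image only if it is empty.

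Kammar, Katsumata and Saville [8] extend the O'Hearn–Riecke construction to general effects and constants, for languages without recursion and with arities of arbitrary type. Fully abstract models can also be obtained from the syntax by completion [15,23]. Finally, Laird, Manzonetto and McCusker [9] prove full abstraction for a resource-sensitive PCF. Their derivative is that of differential linear logic, whereas ours is the derivative of real functions.
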